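# A short proof of the regularization property of constrained ℓp–ℓq minimization under a null space condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonnegative solutions of linear systems with noisy data can be approximated by minimizing the sum of an ℓp fidelity term and an ℓq regularization term. Buccini, Pasha, and Reichel showed that, as the noise vanishes, a subsequence of the minimizers converges to a nonnegative exact solution with the smallest regularization term. This requires a nonnegative exact solution to exist, a suitable choice of the regularization parameter, and a null space condition. This paper gives a proof in homogeneous coordinates, which consists of one inequality and one passage to the limit in a simplex. No bound for the minimizers is needed. The proof covers all p, q > 0. Its null space condition, that the system matrix and the regularization matrix have no common nonzero nonnegative null vector, is weaker than the original one and cannot be relaxed further.

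Keywords: ill-posed problem, constrained minimization, regularization, homogeneous coordinates

## 1. Introduction

Image restoration and tomography lead to linear systems $Ax=b_{\rm true}$, with $A\in\mathbb R^{m\times n}$, whose desired solution belongs to the nonnegative orthant $\Omega_0\subset\mathbb R^n$. When only a noisy version $b$ of $b_{\rm true}$ is available, one may solve

$$
\min_{x\in\Omega_0}\mathcal J_\mu(x;b),\qquad 
\mathcal J_\mu(x;b):=\frac1p\|Ax-b\|_p^p+\frac\mu q\|Lx\|_q^q, \tag{1}
$$

where $L\in\mathbb R^{s\times n}$, $\mu,p,q>0$, and $\|v\|_r=(\sum_i|v_i|^r)^{1/r}$. For every $r>0$, the mapping $v\mapsto\|v\|_r$ is continuous and positively homogeneous, and it satisfies $|v_i|\leqslant\|v\|_r$. No other property of it is used in the proofs.

The main result of Buccini, Pasha, and Reichel [1, theorem 3] says that (1) is a regularization method for $0<p,q\leqslant2$. Their proof uses the condition

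$$
\mathcal N(A)\cap\mathcal N(L)=\{0\}, \tag{2}
$$

where $\mathcal N$ denotes the null space. We prove the result, including the existence of the minimizers, for all $p,q>0$ under the weaker condition

$$
\mathcal N(A)\cap\mathcal N(L)\cap\Omega_0=\{0\}. \tag{3}
$$

Two features of the printed statement of [1, theorem 3] call for comment. It does not repeat condition (2). It also has the limit minimize $\|Lx\|_p^p$, which is a misprint for the quantity $\|Lx\|_q^q$ treated in its proof. Section 3 shows that the statement is false unless a null space condition is imposed and the exponent is corrected.

The proof in [1] follows the standard pattern for Tikhonov regularization; see, e.g., [2, 3], and [4] for a recent account. The minimizers are compared with an exact solution, they are shown to stay in a compact set, and the limit of a subsequence is identified. The most concise version known to us is the sketch by Lorenz and Worliczek [5, theorem 3.4]; see also Grasmair [6, theorem 3.3]. Both assume that the regularization term has sequentially compact sublevel sets. This assumption fails for (1) when, for instance, $L$ is a difference matrix. A boundedness argument involving both $A$ and $L$ then has to be added. In [1], bounds in the $p$- and $q$-norms are converted into Euclidean bounds, and these are transferred to the minimizers by means of (2).

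We avoid this stage by placing $\Omega_0$ inside a simplex, where every sequence has a convergent subsequence. The two relations that identify the limit also show that it is not a point at infinity.

The tools are classical. The change of variables is that of Charnes and Cooper [7]. Adjoining directions as points at infinity is the cosmic closure of Rockafellar and Wets [8, chapter 3], and conditions such as (3) are familiar from the theory of asymptotic cones [9]. The comparison inequality (5) below is the standard one. It is applied to an arbitrary exact solution, as in [5, 6] and in the analysis of penalty methods [10]. Our contribution is to combine these devices into a proof that needs no separate boundedness argument.

Section 2 contains the proof, section 3 examines the statement by means of three examples, and section 4 summarizes what has been simplified.

## 2. Regularization property

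Consider the compact simplex

$$
\Delta=\{(z,t):\ z\in\Omega_0,\ t\geqslant0,\ \|z\|_1+t=1\}.
$$

Every $x\in\Omega_0$ can be written as $x=z/t$ with $(z,t)\in\Delta$ and $t>0$: take $t=1/(1+\|x\|_1)$ and $z=tx$. Conversely, every such quotient lies in $\Omega_0$. Since $\|z\|_1=1$ when $t=0$, condition (3) says that

$$
(z,0)\in\Delta\quad\Longrightarrow\quad Az\neq0\ \text{ or }\ Lz\neq0. \tag{4}
$$

The following lemma ensures that the minimizers in the theorem exist. It plays no other role.

**Lemma 1.** *Let $\mu,p,q>0$ and $b\in\mathbb R^m$, and let (3) hold. Then problem (1) has a global minimizer.*

**Proof.** For $(z,t)\in\Delta$ with $t>0$,

$$
\mathcal J_\mu(z/t;b)=\frac{\|Az-tb\|_p^p}{p\,t^p}+\frac{\mu\|Lz\|_q^q}{q\,t^q}.
$$

As $(z,t)$ approaches a point of $\Delta$ with $t=0$, one of the numerators has a positive limit by (4), so the sum tends to $\infty$. Assigning the value $\infty$ to these points therefore gives a continuous function $\Delta\to[0,\infty]$. It attains its minimum, necessarily at a point with $t>0$, and the corresponding vector $z/t$ solves (1). □

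We turn to the main result. Minimizing over $\Omega_0$ is the same as adding the indicator function of $\Omega_0$ to the functional, which is the formulation used in [1].

**Theorem 2.** *Let $p,q>0$, let (3) hold, and suppose that*

$$
\mathcal S=\{x\in\Omega_0:\ Ax=b_{\rm true}\}
$$

*is not empty. Let $b_j\in\mathbb R^m$ and $\mu_j>0$ satisfy*

$$
\|b_j-b_{\rm true}\|_p\leqslant\delta_j\to0,\qquad \mu_j\to0,\qquad \delta_j^p/\mu_j\to0\qquad\text{as } j\to\infty,
$$

*and let $x_j$ be any global minimizer of $\mathcal J_{\mu_j}(\,\cdot\,;b_j)$ over $\Omega_0$. Then a subsequence of $\{x_j\}$ converges to a point*

$$
x^*\in\arg\min_{x\in\mathcal S}\|Lx\|_q^q .
$$

**Proof.** Write $x_j=z_j/t_j$ with $(z_j,t_j)\in\Delta$, and pass to a subsequence along which $(z_j,t_j)\to(z,t)\in\Delta$. For every $y\in\mathcal S$, the minimality of $x_j$ gives

$$
\frac1p\|Ax_j-b_j\|_p^p+\frac{\mu_j}q\|Lx_j\|_q^q\ \leqslant\ \frac{\delta_j^p}p+\frac{\mu_j}q\|Ly\|_q^q. \tag{5}
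$$

The right-hand side tends to zero, so $Ax_j\to b_{\rm true}$. Division of (5) by $\mu_j/q$ shows that $\|Lx_j\|_q^q\leqslant\|Ly\|_q^q+o(1)$. Multiply these two relations by $t_j$ and $t_j^q$, respectively, and let $j\to\infty$ to obtain

$$
Az=t\,b_{\rm true},\qquad \|Lz\|_q^q\leqslant t^q\|Ly\|_q^q\quad\text{for all } y\in\mathcal S. \tag{6}
$$

If $t=0$, then (6) gives $Az=0$ and $Lz=0$, contrary to (4). Hence $t>0$ and $x_j\to x^*:=z/t\in\Omega_0$. Now (6) states that $Ax^*=b_{\rm true}$ and that $\|Lx^*\|_q^q\leqslant\|Ly\|_q^q$ for all $y\in\mathcal S$. □

Since (2) implies (3), this proves [1, theorem 3]. Theorem 2 also applies to each subsequence of $\{x_j\}$. Thus every accumulation point minimizes $\|Lx\|_q^q$ over $\mathcal S$, and the whole sequence converges when this minimizer is unique.

## 3. Examples

The examples of this section concern the form of the statement and are not needed for its proof.

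**Null spaces.** Suppose that (3) fails, and let $d\neq0$ belong to the intersection. If $x_j$ is a minimizer, then so is $x_j+jd$, and $\|x_j+jd\|_1\geqslant j\|d\|_1\to\infty$. Condition (3) is therefore necessary for the conclusions of lemma 1 and theorem 2 to hold together. For instance, if $A=L=[1,\,-1]$ and $b_j=b_{\rm true}=0$, then the minimizers $x_j=[j,\,j]^{\rm T}$ have no convergent subsequence.

On the other hand, (3) holds for every $L$ if $A$ has nonnegative entries and no zero column. The matrices $A=L=[1,\,1]$ satisfy (3) but not (2).

**Exponent.** Let $A=[1,\,2]$, $L=I$, $b_{\rm true}=5$, $p=2$, and $q=1$. The only minimizer of $\|x\|_1$ over $\mathcal S$ is $[0,\,5/2]^{\rm T}$, so the $x_j$ of theorem 2 converge to this vector. The only minimizer of $\|x\|_2^2$ over $\mathcal S$ is $[1,\,2]^{\rm T}$. Hence $q$ cannot be replaced by $p$ in the conclusion.

**Subsequences.** Let $A=L=[1,\,1]$, $b_j=b_{\rm true}=1$, $\delta_j=0$, $p=q=1$, and $\mu_j=1/(j+2)$. On $\Omega_0$ the functional equals $|\sigma-1|+\mu_j\sigma$, where $\sigma=\|x\|_1$. Its set of minimizers is the segment $\mathcal S$ for every $j$, so the whole sequence need not converge. In this example theorem 2 is exactly the Bolzano–Weierstrass theorem for a segment. Some compactness argument is therefore unavoidable.

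## 4. Conclusions

Under condition (3) and the other hypotheses of theorem 2, the regularization property follows from one use of minimality and one extraction of a subsequence. The standard proof is not long, and ours shares inequality (5) with it. The simplification is that the boundedness stage, which [1] carries out by norm estimates and [5, 6] base on a coercivity hypothesis, is replaced by setting $t=0$ in the limit relations (6).

In comparison with [1], the proof also dispenses with the conversion between norms, the minimizing sequence in the existence proof, and the prior choice of a minimizer of $\|Lx\|_q^q$ over $\mathcal S$, whose existence is now part of the conclusion. The same argument yields the sharp null space condition without additional work.
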